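\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ls}{\mathsf{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\title{\LARGE\bf Snapshot Placement Decides the Stability of Federated Learning with Local Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which step-sizes and snapshot schedules make federated averaging stable when probabilistically activated agents run the Stochastic Variance Reduced Gradient (SVRG) method on smooth convex losses. The answer is one explicit index of the schedule. If the index exceeds a universal constant, the algorithm diverges on a three-dimensional problem whose sample losses are all strongly convex and share a minimizer. More agents, other activation probabilities and a smaller server step-size do not prevent this. If the index is below another universal constant, each local run reproduces full-batch gradient descent up to a relative error, and the algorithm converges at the rate $O(\frac1K)$ up to a heterogeneity term. The criterion is sharp up to constants for averaged snapshots on every schedule and for last-iterate snapshots on uniform schedules. For last-iterate snapshots on other schedules it is sharp up to a logarithm. In particular, with a snapshot every $M$ steps, the largest stable step-size is $\Theta(\frac{1}{\Ls\sqrt M})$. To benefit fully from $H$ local steps, an agent needs $\Theta(H)$ uniformly spaced snapshots, $\Theta(\log H)$ freely placed snapshots, or $\Theta(\log\log H)$ snapshots if the step-size may also vary.
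\end{abstract}

\section{Introduction}
In Federated Learning (FL), agents train a common model on data that they keep, and a server averages their results~\cite{McM17}. Communication is expensive, so an agent should make as much progress as possible in each round. Agents may also be available only at random times~\cite{Per22}, which favors methods that store nothing at an agent between rounds.

Rostami and Kia~\cite{RK22} proposed a natural method for this setting, FedAvg-SVRG. Each active agent starts from the server's model and runs SVRG~\cite{JZ13}, computing a full local gradient, or \emph{snapshot}, every $M$ steps. Their aim was a large constant step-size and an $O(\frac1K)$ rate after $K$ rounds. They left the non-uniform selection of snapshots for future work.

Existing analyses do not settle whether a large step-size is admissible. The guarantees for Local-SVRG in~\cite{GHR21} use step-sizes that decrease polynomially with the number of local steps. The methods in~\cite{Kon16,Cen20} use the gradient of the global cost at the snapshot, which has to be collected from all agents. In the recent work~\cite{Nov26} on FL under interpolation, SVRG serves as a solver for strongly convex local subproblems. Centralized results such as~\cite{JZ13} control an agent's own cost. However, an error that one agent's cost barely registers can be very costly to another agent, and averaging passes it on.

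In this paper, we show that the step-size and the placement of snapshots cannot be chosen separately. Let the losses be $\Ls$-smooth, and let the $s$-th snapshot be followed by $M_s$ steps of size $\delta_s$. Define
\begin{equation}\label{eq:index}
U_s=1+\Ls\sum_{j<s}\delta_jM_j,\qquad
\Gamma=\max_s\ \delta_s\Ls\,\frac{U_{s+1}}{U_s}.
\end{equation}
We prove that a large $\Gamma$ causes divergence, on a problem where plain stochastic gradient descent (SGD) with the same step-sizes converges (Theorem~\ref{thm:div}). For a small $\Gamma$ and suitable snapshot points, local SVRG tracks local gradient descent on arbitrary convex data (Theorem~\ref{thm:track}), and the FL iteration converges (Theorem~\ref{thm:conv}). These results give the optimal number of rounds of FedAvg-SVRG for a given budget of local steps and snapshots (Theorem~\ref{thm:rounds}).

Several ingredients have precedents. Glasgow, Yuan and Ma~\cite{GYM22} showed that non-quadratic losses turn the noise of local SGD into a bias that averaging does not remove. We show that in local SVRG such a bias can be a large multiple of the current error. Growing epochs were used in centralized optimization in~\cite{MZJ13,AY16}. Methods with doubly logarithmically many initial epochs appear in~\cite{SJM20,CJJS22}, and our increasing step-sizes follow the warm start of~\cite{CJJS22}. Weighted averages of iterates are standard~\cite{LSB12}. For last-iterate snapshots we adapt the suffix argument of~\cite{SZ13}; see also~\cite{Tan16,Att25,Gar25} for last-iterate analyses of SVRG and SGD. To our knowledge, the instability, the criterion~\eqref{eq:index}, the tracking bound and the necessity of such schedules in FL are new.

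\emph{Organization}: Section~\ref{sec:pre} collects notation and standard facts. Sections~\ref{sec:prob} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out a scalar example, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal. A function is $\Ls$-smooth if its gradient is $\Ls$-Lipschitz. A convex $\Ls$-smooth function $F$ satisfies~\cite{Nes04}
\begin{equation}\label{eq:coco}
\|\nabla F(x)-\nabla F(\zeta)\|^2\le 2\Ls\big[F(x)-F(\zeta)-\langle\nabla F(\zeta),x-\zeta\rangle\big].
\end{equation}
For $0<\delta\le1/\Ls$, the map $x\mapsto x^+=x-\delta\nabla F(x)$ is nonexpansive. Hence $\|\nabla F(x^+)\|\le\|\nabla F(x)\|$. Moreover, for every $\zeta$,
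\begin{equation}\label{eq:gd}
F(x^+)\le F(x)-\tfrac\delta2\|\nabla F(x)\|^2,\qquad
\|x^+-\zeta\|^2\le\|x-\zeta\|^2-2\delta[F(x^+)-F(\zeta)].
\end{equation}
Finally, let $X$ be a sum of $\ell$ independent uniform signs. Since $\EX X^2=\ell$ and $\EX X^4\le3\ell^2$, H\"older's inequality gives
\begin{equation}\label{eq:khin}
\EX|X|\ge\sqrt{\ell/3}.
\end{equation}

\section{Problem statement}\label{sec:prob}
A server and $N$ agents seek to solve
\begin{equation}\label{eq:prob}
\min_{\theta\in\real^d}f(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\qquad
f_n(\theta)=\frac1{L_n}\sum_{i=1}^{L_n}f_{n,i}(\theta).
\end{equation}

\begin{assump}[Smooth convex losses]\label{as:1}
Every $f_{n,i}$ is convex and $\Ls$-smooth. Each $f_n$ attains its minimum $f_n^\star$, and $f$ attains its minimum $f^\star$ at a point $\theta^\star$.
\end{assump}

We measure heterogeneity by $\Delta=f^\star-\frac1N\sum_nf_n^\star$, which is zero exactly when the $f_n$ share a minimizer.

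In round $k$, agent $n$ is active, written $\mathbf 1_n^k=1$, with a known probability $p_n^k>0$. The indicators are independent across agents and rounds, and independent of the local sampling. We let
\[
\omega_k=\max_n\frac{1-p_n^k}{Np_n^k}.
\]
The question is which local schedules are stable on all such problems, and how much progress per round the best of them make.

\section{Federated learning with non-uniform snapshots}\label{sec:alg}
A \emph{schedule} consists of snapshot times $0=T_0<T_1<\dots<T_{S-1}$, a number of local steps $T_S=H>T_{S-1}$, and step-sizes $0<\delta_s\le1/\Ls$. Epoch $s$ comprises the $M_s=T_{s+1}-T_s$ steps with $T_s\le t<T_{s+1}$. The schedule is \emph{uniform} if $M_s=M$ and $\delta_s=\delta$ for all $s$.

\begin{algorithm}[t]
\caption{FedAvg-SVRG with a general schedule}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta^0$, $\{p_n^k\}$, server step-sizes $\{\alpha_k\}$, a schedule, a snapshot rule
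\For{$k\gets0,\dots,K-1$}
 \For{each active agent $n$}
  \State $w_0=\theta^k$
  \For{$s\gets0,\dots,S-1$}
   \State form $\tilde w_s$ by the snapshot rule and compute $\nabla f_n(\tilde w_s)$
   \For{$t\gets T_s,\dots,T_{s+1}-1$}
    \State draw $i$ uniformly and independently from $\{1,\dots,L_n\}$
    \State $v_t=\nabla f_{n,i}(w_t)-\nabla f_{n,i}(\tilde w_s)+\nabla f_n(\tilde w_s)$
    \State $w_{t+1}=w_t-\delta_sv_t$
   \EndFor
  \EndFor
  \State $d_n^k=w_H-\theta^k$
 \EndFor
 \State $\theta^{k+1}=\theta^k+\frac{\alpha_k}N\sum_{n=1}^N\frac{\mathbf 1_n^k}{p_n^k}d_n^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\lambda_s=\delta_s\Ls$, and let $\eta_t=\lambda_s$ for the steps $t$ of epoch $s$. The \emph{local clock} is $u_t=1+\sum_{j<t}\eta_j$, so $U_s=u_{T_s}$ in~\eqref{eq:index}. The total length of a local run and its normalized value are
\[
\gamma=\sum_s\delta_sM_s,\qquad P=\Ls\gamma=U_S-1.
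\]

A \emph{snapshot rule} takes $\tilde w_s$ to be a convex combination of $w_0,\dots,w_{T_s}$, with weights fixed in advance. Two rules are of particular interest:
\begin{equation}\label{eq:rules}
\text{last-iterate: }\ \tilde w_s=w_{T_s},\qquad
\text{averaged: }\ \tilde w_s=\frac1{U_s^2}\Big(w_0+\sum_{t<T_s}(u_{t+1}^2-u_t^2)w_t\Big).
\end{equation}
The averaged rule requires one additional vector during the local run. The algorithm of~\cite{RK22} is Algorithm~\ref{alg:1} with a uniform schedule, the last-iterate rule and $\alpha_k=1$.

The index can also be written as
\begin{equation}\label{eq:index2}
\Gamma=\max_s\Big(\lambda_s+\frac{\lambda_s^2M_s}{U_s}\Big),
\end{equation}
which equals $\delta\Ls+\delta^2\Ls^2M$ for a uniform schedule. The intuition is as follows. Starting at distance $D$ from a minimizer, an agent can still have a cost gap of order $\Ls D^2/U_s$ at its $s$-th snapshot. That snapshot holds the gradient variance near $\Ls^2D^2/U_s$ for the whole epoch. The resulting random walk covers a squared distance of order $D^2\lambda_s^2M_s/U_s$. Stability requires this to be smaller than $D^2$.

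\section{Convergence analysis}\label{sec:main}
We begin with the negative result.

\begin{thm}[A large index causes divergence]\label{thm:div}
There are universal constants $c_0>0$ and $C_0\ge2$ with the following property. Take any schedule with $\Gamma\ge C_0$, any $N\ge2$ and any $0<\mu\le4/\gamma$. Then there is a problem~\eqref{eq:prob} with $d=3$ and $L_n=2$, in which every $f_{n,i}$ is $\Ls$-smooth, $\mu$-strongly convex and minimized at $0$, such that Algorithm~\ref{alg:1} started at $\theta^0=(1,1,0)$ satisfies
\begin{equation}\label{eq:div}
\|\EX\theta^K\|\ge\|\theta^0\|\prod_{k=0}^{K-1}\big(1+c_0\alpha_k\sqrt\Gamma\big)\qquad\text{for all }K.
\end{equation}
This holds for every snapshot rule, all probabilities $p_n^k>0$ and all server step-sizes $\alpha_k>0$.
\end{thm}

\textbf{\emph{Remark}}: It is the mean of the iterates that diverges, so more agents or more frequent participation cannot help. Decreasing server step-sizes also fail, as long as $\sum_k\alpha_k=\infty$. The cause is the variance reduction itself. On the same problem, each plain SGD step multiplies $\|w_t\|$ by at most $1-\delta_s\mu$. By~\eqref{eq:server} below, FL with local SGD then converges linearly for any constant server step-size not exceeding $\inf_k 1/(1+\omega_k)$.

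\textbf{\emph{Remark}}: Take $S=1$, $\delta=1/(10\Ls)$ and $\mu=4/(\delta M)$. The contraction factor in~\cite[Theorem~1]{JZ13} is then
$\frac1{\mu\delta(1-2\delta\Ls)M}+\frac{2\delta\Ls}{1-2\delta\Ls}=\frac9{16}$, yet $\Gamma\ge C_0$ for large $M$. Thus the convergence stated in~\cite[Lemma~V.1]{RK22} needs a further restriction on the step-size, even when all agents have the same minimizer.

We now turn to schedules with a small index.

\begin{defn}\label{def:safe}
A schedule and a snapshot rule are \emph{safe} if $P\ge1$ and one of the following holds:
\begin{itemize}
\item[(S1)] the rule is averaged and $\Gamma\le1/400$;
\item[(S2)] the rule is last-iterate, the schedule is uniform and $\Gamma\le1/400$;
\item[(S3)] the rule is last-iterate and $\Gamma\,(2+\log U_S)\le1/400$.
\end{itemize}
\end{defn}

The condition $P\ge1$ says that the local run is at least as long as one gradient step of size $1/\Ls$.

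\begin{thm}[Local SVRG tracks gradient descent]\label{thm:track}
Let Assumption~\ref{as:1} hold, and let the schedule and rule be safe. For any agent $n$ and any $w_0$, define $\hat w_0=w_0$ and $\hat w_{t+1}=\hat w_t-(\eta_t/\Ls)\nabla f_n(\hat w_t)$. Then
\[
\max_{t\le H}\EX\|w_t-\hat w_t\|^2\le1200\,\Gamma\,\|\hat w_H-w_0\|^2.
\]
\end{thm}

The error is relative to the update that exact local gradient descent would send. The bound involves no variance, heterogeneity or strong convexity parameter. For example, a constant step-size with $M_s=2^s$ gives $\Gamma\le2\delta\Ls$. With averaged snapshots and $\delta\Ls\le1/800$, an agent therefore reproduces $H\ge1/(\delta\Ls)$ full-batch steps with relative mean square error $O(\delta\Ls)$. It uses $O(H+L_n\log H)$ sample gradients instead of $HL_n$.

To state the FL guarantee, define
\[
e_n(\theta)=\min_y\Big\{f_n(y)+\frac{\|y-\theta\|^2}{2\gamma}\Big\}-f_n^\star,\qquad
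\mathcal E=\frac1N\sum_ne_n.
\]
The function $\mathcal E$ is the cost that is minimized when the agents take exact proximal steps of length $\gamma$; see~\cite{LAR24}. Also let $D=\|\theta^0-\theta^\star\|$, $\tau_K=\sum_{k<K}\alpha_k$ and $\bar\theta^K=\tau_K^{-1}\sum_{k<K}\alpha_k\theta^k$.

\begin{thm}[A small index gives convergence]\label{thm:conv}
Let Assumption~\ref{as:1} hold, and let the schedule and rule be safe.
\begin{itemize}
\item[(a)] If $\alpha_k(1+\omega_k)\le1$ for all $k$, then
\[
\EX f(\bar\theta^K)-f^\star\le\frac{2\Ls D^2}{\tau_K}+4P\Delta.
\]
\item[(b)] If $\alpha_k(1+\omega_k)\le\frac12$ for all $k$, then
$\EX\mathcal E(\bar\theta^K)\le 2D^2/(\gamma\tau_K)+4\Delta$.
\item[(c)] If, in addition to the condition in (b), every $f_n$ is $\mu$-strongly convex, then, with $\mu'=\mu/(1+\mu\gamma)$,
\[
\EX\|\theta^K-\theta^\star\|^2\le e^{-\mu'\gamma\tau_K/8}D^2+\frac{20\Delta}{\mu'}.
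\]
\end{itemize}
\end{thm}

Theorems~\ref{thm:div}--\ref{thm:conv} are proved in the Appendix.

\textbf{\emph{Remark}}: For $\Delta=0$ and a constant server step-size, part (a) is an $O(\frac1K)$ rate. Doubling epochs with averaged snapshots achieve it with $\delta=\Theta(1/\Ls)$, however many local steps are taken. Some term in $\Delta$ is unavoidable, since even exact local gradient descent has biased fixed points~\cite{PW20}. For the uniform schedule and last-iterate rule of~\cite{RK22}, Theorems~\ref{thm:div} and~\ref{thm:conv} place the stability threshold at $\delta=\Theta(1/(\Ls\sqrt M))$, whatever the number of snapshots.

We can now quantify the benefit of non-uniform snapshots. Consider all problems that satisfy Assumption~\ref{as:1} with $\Delta=0$ and $\mu$-strongly convex $f_n$, and let $\kappa=\Ls/\mu$. Given a family of schedules, let $K^\star$ be the least $K$ for which some member, with some snapshot rule, guarantees $\EX\|\theta^K-\theta^\star\|^2\le\varepsilon D^2$ on all these problems and from all $\theta^0$.

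\begin{thm}[Optimal use of $S$ snapshots]\label{thm:rounds}
Let $N\ge2$, $0<\varepsilon\le\frac12$, and $\alpha_k=\alpha$ with $\alpha(1+\omega_k)\le\frac12$ for all $k$. Let $1\le S\le H$ and $H_0\le H\le\kappa$, where $H_0$ is a universal constant. For schedules with at most $H$ steps and at most $S$ snapshots,
\[
K^\star=\Theta\Big(\frac{\kappa}{\alpha P^\star}\log\frac1\varepsilon\Big),\qquad
P^\star=\begin{cases}
\sqrt{SH}&\text{(i) uniform schedules},\\
H^{S/(S+1)}&\text{(ii) one step-size, arbitrary snapshot times},\\
H^{1-2^{-S}}&\text{(iii) arbitrary schedules}.
\end{cases}
\]
The averaged rule attains all three bounds. The last-iterate rule attains (i), and attains (ii) and (iii) within a factor $O(\log H)$.
\end{thm}

\begin{proof}
\emph{Lower bounds.} We have $\gamma\le H/\Ls\le1/\mu$, so Theorem~\ref{thm:div} rules out every schedule with $\Gamma\ge C_0$. The remaining schedules satisfy $P=O(P^\star)$, as follows.

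In case (i), with $S'\le S$ epochs, $P^2=(\lambda^2M)(S'M)S'\le C_0HS$, where $\lambda=\delta\Ls$.

In case (ii), $U_{s+1}\le(C_0/\lambda)U_s$ gives $P\le(C_0/\lambda)^S$. Multiplying by $P^S\le(\lambda H)^S$ gives $P^{S+1}\le(C_0H)^S$.

In case (iii), $(U_{s+1}-U_s)^2\le M_s\lambda_sU_{s+1}\le C_0HU_s$. Also $U_s\le2H\le C_0H$. Hence $U_{s+1}\le\sqrt{4C_0HU_s}$, and induction from $U_0=1$ gives $P\le(4C_0H)^{1-2^{-S}}$.

Now let all $f_{n,i}(\theta)=\frac\mu2\|\theta\|^2$. Since $\alpha\mu\gamma\le\frac12$, we get $\|\EX\theta^K\|\ge(1-\alpha\mu\gamma)^KD\ge e^{-2\alpha PK/\kappa}D$. Therefore $K\ge\frac{\kappa}{4\alpha P}\log\frac1\varepsilon$.

\emph{Upper bounds.} By Theorem~\ref{thm:conv}(c), a safe choice needs at most $\lceil\frac{16\kappa}{\alpha P}\log\frac1\varepsilon\rceil$ rounds. For $0<c\le1/1600$ we give schedules with $\Gamma\le4c$ and $P=\Theta(cP^\star)$.

In case (i), take $S$ epochs with $M=\lfloor H/S\rfloor$ and $\lambda=c/\sqrt M$. Then $\Gamma\le c+c^2$ and $P\ge c\sqrt{SH/2}$.

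In case (ii), put $r=H^{1/(S+1)}$, $\lambda=c/r$ and $T_s=\lceil r^{s+1}\rceil$ for $1\le s\le S$, deleting repeated times. The first epoch contributes at most $c+2c^2$ to~\eqref{eq:index2}. Later epochs have $U_{s+1}/U_s\le T_{s+1}/T_s\le2r$. Thus $\Gamma\le2c$ and $P=cH/r$.

In case (iii), first suppose that $S\le\log_2H$, and take
\[
M_s=\lfloor2^{s-S}H\rfloor,\qquad\lambda_s=cH^{-2^{-s-1}},\qquad0\le s<S.
\]
Then $\lambda_0^2M_0\le c^2$. For $s\ge1$ we have $\lambda_s^2=c\lambda_{s-1}$ and $M_s\le3M_{s-1}$, so $\lambda_s^2M_s\le3cU_s$. Thus $\Gamma\le4c$ and $P\ge\lambda_{S-1}M_{S-1}\ge cH^{1-2^{-S}}/4$. If $S>\log_2H$, use only $\lfloor\log_2H\rfloor$ snapshots, which loses a factor of at most $H^{2/H}\le3$.

The value $c=1/1600$ gives (S1), and also (S2) in case (i). Dividing it by $2+\log(1+H)$ gives (S3). In all cases $P\ge1$ once $H\ge H_0$.
\end{proof}

The number of rounds falls in proportion to the number of local steps exactly when $P^\star=\Theta(H)$. The number of snapshots that this takes is $\Theta(H)$ in case (i), $\Theta(\log H)$ in case (ii) and $\Theta(\log\log H)$ in case (iii).

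\section{An explicit example}\label{sec:ex}
The constants in Theorem~\ref{thm:div} are far from optimal. In place of simulations, we give a scalar example in which the instability provably occurs at moderate parameter values.

Let $d=1$, let $N$ be even and let $\alpha_k=1$. Half of the agents have $f_{n,1}(\theta)=\frac\Ls2(-\theta)_+^2$, the other half have $f_{n,1}(\theta)=\frac\Ls2\theta_+^2$, and all have $f_{n,2}=0$. The global cost is $f(\theta)=\Ls\theta^2/8$.

\begin{lem}
If $\delta_0\Ls\sqrt{M_0}\ge22$, then $\EX|\theta^K|\ge2^K|\theta^0|$ for all activation probabilities.
\end{lem}

\begin{proof}
By symmetry and homogeneity, it suffices to show that $\theta^k=-1$ implies $\EX\theta^{k+1}\ge2$. Agents of the second kind do not move. In the first epoch, an agent of the first kind follows
\[
w_{t+1}=w_t+\tfrac{\lambda_0}2\sigma_t+\lambda_0\mathbf 1_{\{\sigma_t=-1\}}(-w_t)_+,
\]
where the $\sigma_t$ are independent uniform signs. By induction $w_t\ge-1$, and so
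\[
w_{M_0}\ge-1+\frac{\lambda_0}2\max_{0\le j\le M_0}\sum_{t=j}^{M_0-1}\sigma_t.
\]
By the reflection principle and~\eqref{eq:khin}, the maximum has mean at least $\sqrt{M_0/3}-\frac12$. Later epochs do not decrease $\EX w_t$, because $f_n'\le0$. Hence $\EX\theta^{k+1}\ge-1+\frac{\lambda_0}4\big(\sqrt{M_0/3}-\frac12\big)\ge2$.
\end{proof}

For instance, the algorithm of~\cite{RK22} diverges on this problem for $\delta=1/(4\Ls)$, $M=8000$ and every $S$. For quadratic losses, in contrast, $\EX w_H=\hat w_H$. The mechanism therefore cannot appear in least-squares experiments such as those in~\cite{RK22}.

\section{Conclusions}\label{sec:con}
We showed that the stability of federated averaging with local SVRG is governed by the index $\Gamma$. Uniformly spaced snapshots force a step-size of order $1/(\Ls\sqrt M)$. Geometrically spaced snapshots at averaged points allow a step-size of order $1/\Ls$, and the number of snapshots that they use is optimal in order.

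The results have three limits. For last-iterate snapshots on non-uniform schedules, a logarithmic factor separates our sufficient and necessary conditions. Theorem~\ref{thm:rounds} covers $H\le\kappa$, where a local run is too short to solve the local problem accurately. Finally, the lower bounds concern Algorithm~\ref{alg:1} with a schedule fixed in advance. Data-dependent snapshot times and drift-corrected methods are natural subjects for further study.

\appendix
\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

We first establish three lemmas about a single local run from a fixed point $w_0$, and then prove the theorems. Dividing the losses by $\Ls$ and multiplying the step-sizes by $\Ls$ leaves the iterates unchanged. We therefore assume $\Ls=1$, so that step $t$ has size $\eta_t$ and $\gamma=P$.

Write $F=f_n$ and $F^\star=f_n^\star$, and set
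\[
m_t=\eta_t^2\EX\|v_t\|^2,\qquad W=\sum_{t<H}m_t.
\]
Given the past, $v_t$ has mean $\nabla F(w_t)$. For any point $\zeta$ determined before step $t$, convexity and smoothness give
\begin{align}
\EX\|w_{t+1}-\zeta\|^2&\le\EX\|w_t-\zeta\|^2-2\eta_t\EX[F(w_t)-F(\zeta)]+m_t,\label{eq:dist}\\
\EX F(w_{t+1})&\le\EX F(w_t)+m_t/2.\label{eq:val}
\end{align}

\begin{lem}[Total noise of a local run]\label{lem:noise}
Let the schedule and rule be safe. Fix $\zeta\in\real^d$, and put $g=\nabla F(\zeta)$ and $B(w)=F(w)-F(\zeta)-\langle g,w-\zeta\rangle$. Suppose that a constant $F_{\rm low}$ satisfies
\[
A_t:=\EX F(w_t)-F_{\rm low}\ \ge\ \EX B(w_t)+\tfrac12\|g\|^2\qquad\text{for all }t.
\]
Then $W\le40\,\Gamma\,\Sigma$, where $\Sigma=A_0+\sum_{t<H}\eta_tA_t$.
\end{lem}

\begin{proof}
As in~\cite{JZ13}, apply~\eqref{eq:coco} to each sample loss. In epoch $s$ this bounds the conditional variance of $v_t$ by $4B(w_t)+4B(\tilde w_s)$. Also $\|\nabla F(w_t)\|^2\le4B(w_t)+2\|g\|^2$. Hence
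\begin{equation}\label{eq:mt}
m_t\le\lambda_s^2\big(8A_t+4\EX B(\tilde w_s)\big).
\end{equation}
Define a function on $[0,U_S)$ by $A(u)=A_t$ on $[u_t,u_{t+1})$ and $A(u)=A_0$ on $[0,1)$. Then $A\ge0$ and $\Sigma=\int A$. For any function $\varphi\ge0$ on $[0,U_S)$, let $[\varphi]_s=2U_s^{-2}\int_0^{U_s}u\varphi(u)\,du$. The definition of $\Gamma$ gives
\[
\frac{\lambda_s^2M_s}{U_s^2}=\frac{\lambda_s(U_{s+1}-U_s)}{U_s^2}\le\Gamma\Big(\frac1{U_s}-\frac1{U_{s+1}}\Big).
\]
The sum of these terms over all $s$ with $U_s>u$ is at most $\Gamma/u$. Therefore
\begin{equation}\label{eq:hardy}
\sum_s\lambda_s^2M_s[\varphi]_s\le2\Gamma\int\varphi.
\end{equation}

\emph{Case (S1).} Since $B$ is convex, \eqref{eq:rules} gives $\EX B(\tilde w_s)\le[A]_s$. By~\eqref{eq:mt}, \eqref{eq:hardy} and $\lambda_s\le\Gamma$, we get $W\le16\Gamma\Sigma$.

\emph{Case (S2).} Here $\lambda_s=\lambda$, $\Gamma=\lambda+\lambda^2M$ and $\EX B(\tilde w_s)\le A_{T_s}$. For $s\ge1$, \eqref{eq:val} gives
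\[
A_{T_s}\le\sum_{T_{s-1}\le t<T_s}\Big(\frac{A_t}M+\frac{m_t}2\Big).
\]
Summing~\eqref{eq:mt} yields $W\le12\lambda^2\sum_tA_t+4\lambda^2MA_0+2\lambda^2MW\le12\Gamma\Sigma+2\Gamma W$. Thus $W\le24\Gamma\Sigma$.

\emph{Case (S3).} Let $\nu(u)=m_t/\eta_t$ on $[u_t,u_{t+1})$ and $\nu(u)=0$ on $[0,1)$, so that $W=\int\nu$. Let $A^*(u)=\sup_{u'\ge u}A(u')$, and define $\nu^*$ in the same way. By~\eqref{eq:mt}, $\nu\le12\lambda_sA^*(U_s)$ on $[U_s,U_{s+1})$. Treating the current epoch and the later epochs separately gives
\[
\nu^*(u)\le12\lambda_sA^*(U_s)+12\Gamma A^*(u),\qquad u\in[U_s,U_{s+1}).
\]
For $u<1$ the second term alone suffices. Since $A^*$ is nonincreasing, $A^*(U_s)\le[A^*]_s$. So~\eqref{eq:hardy} implies
\begin{equation}\label{eq:nustar}
W\le\int\nu^*\le36\,\Gamma\int A^*.
\end{equation}

It remains to compare $A^*$ with $A$. Fix $a\le b<H$ and put $\bar\nu=\nu^*(u_a)$. For $a\le j\le b$, let
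\[
\Lambda_j=\sum_{t=j}^b\eta_t,\qquad\bar A_j=\frac1{\Lambda_j}\sum_{t=j}^b\eta_tA_t.
\]
Summing~\eqref{eq:dist} over $j\le t\le b$ with $\zeta=w_j$ gives $\bar A_j\le A_j+\bar\nu/2$. For $j<b$, the identity $\Lambda_{j+1}\bar A_{j+1}=\Lambda_j\bar A_j-\eta_jA_j$ then gives
\[
\bar A_{j+1}\le\bar A_j+\frac{\bar\nu\,\eta_j}{2\Lambda_{j+1}}.
\]
Let $j_*$ be the largest $j\in[a,b]$ with $\Lambda_j\ge1$, or $j_*=a$ if there is none. For $j<j_*$ we have $\eta_j\le1\le\Lambda_{j+1}$, and so $\eta_j/(2\Lambda_{j+1})\le\log(\Lambda_j/\Lambda_{j+1})$. It follows that $\bar A_{j_*}\le A_a+\bar\nu(\frac12+\log U_S)$. Since $\Lambda_{j_*}\le2$, \eqref{eq:val} gives $A_b\le A_t+\bar\nu$ for all $j_*\le t\le b$, and hence $A_b\le\bar A_{j_*}+\bar\nu$.

We have shown that $A^*\le A+(2+\log U_S)\nu^*$. Integrating and using~\eqref{eq:nustar} and (S3) gives $\int A^*\le\Sigma+0.09\int A^*$. Then~\eqref{eq:nustar} gives $W\le(36/0.91)\Gamma\Sigma\le40\Gamma\Sigma$.
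\end{proof}

\begin{lem}[Progress of a local run]\label{lem:prog}
Let the schedule and rule be safe, and put $I=\sum_{t<H}\eta_t(\EX F(w_t)-F^\star)$. For every $\zeta\in\real^d$,
\begin{equation}\label{eq:prog}
\EX\|w_H-\zeta\|^2\le\|w_0-\zeta\|^2-\tfrac32I+2P(F(\zeta)-F^\star).
\end{equation}
Moreover,
\begin{equation}\label{eq:Ilow}
F(w_0)-F^\star\le3I,\qquad Pe_n(w_0)\le\tfrac52I+\EX\|w_H-w_0\|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $A_t=\EX F(w_t)-F^\star$. Convexity and~\eqref{eq:coco} give
\[
A_{t+1}\ge A_t-\eta_t\EX\|\nabla F(w_t)\|^2\ge A_t-2\eta_tA_t.
\]
So $A_0\le A_t+2I$ for every $t$. Averaging with weights $\eta_t/P$ gives $A_0\le I/P+2I\le3I$. Lemma~\ref{lem:noise}, applied at a minimizer of $F$ with $F_{\rm low}=F^\star$, now gives $W\le160\Gamma I\le I/2$. Summing~\eqref{eq:dist} proves~\eqref{eq:prog}.

The Moreau envelope $e_n$ is $(1/P)$-smooth and satisfies $e_n\le F-F^\star$. If $y$ attains the minimum in $e_n(w)$, then $\nabla e_n(w)=\nabla F(y)=(w-y)/P$. Monotonicity of $\nabla F$ therefore gives $\langle\nabla e_n(w),\nabla F(w)\rangle\ge0$. Consequently $\EX e_n(w_{t+1})\le\EX e_n(w_t)+m_t/(2P)$, and $\EX e_n(w_H)\le A_t+W/(2P)$ for every $t$. Averaging over $t$ gives $P\EX e_n(w_H)\le I+W/2\le\frac54I$. Finally, using the minimizer for $w_H$ in the definition of $e_n(w_0)$ gives $Pe_n(w_0)\le2Pe_n(w_H)+\|w_H-w_0\|^2$.
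\end{proof}

Next we construct the losses for Theorem~\ref{thm:div}. Suppose that $\Gamma\ge200$ and $0<\mu\le4/P$. Let epoch $s$ attain the maximum in~\eqref{eq:index2}, and put
\[
M=M_s,\quad G=\frac{\lambda_s^2M}{U_s},\quad h=\frac{\lambda_s}4,\quad h_t=\frac{\eta_t}4,\quad
\epsilon=\frac1{\sqrt{2U_s}},\quad\beta=\frac1{\sqrt{hM}},\quad\bar\mu=4\mu.
\]
Since $\lambda_s\le1$, we have $G\ge\Gamma/2\ge100$ and $P\ge\lambda_sM\ge GU_s$. It follows that
\begin{equation}\label{eq:par}
hM\ge GU_s/4\ge25,\qquad\bar\mu\le16/(GU_s)\le\epsilon^2\le\tfrac12.
\end{equation}
For $w=(x,y,z)\in\real^3$ and $\sigma=\pm1$, define
\begin{equation}\label{eq:hard}
\phi_\sigma(w)=\tfrac12(\epsilon x+\sigma z)^2+\tfrac12(z-\beta y)_+^2+\tfrac12(-z-\beta y)_+^2+\tfrac{\bar\mu}2\|w\|^2.
\end{equation}
The first term is $\frac32$-smooth, the next two together are $2$-smooth, and the last is $\frac12$-smooth. Thus $\phi_\sigma/4$ is $1$-smooth, $\mu$-strongly convex and minimized at $0$. In this loss, a stale value of $x$ in the snapshot shakes $z$, and the two hinge terms turn the shaking into a steady increase of $y$.

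\begin{lem}[Amplification by a stale snapshot]\label{lem:amp}
Let an agent have the two losses $\phi_{+1}/4$ and $\phi_{-1}/4$. For every $w_0=(x_0,y_0,z_0)$ and every snapshot rule,
\[
\EX(x_H+y_H)-(x_0+y_0)\ge c_1\sqrt\Gamma\,|x_0|-2(|x_0|+|y_0|),\qquad c_1=e^{-8}/1408.
\]
\end{lem}

\begin{proof}
Let $\sigma_t$ be the sign sampled at step $t$, and let $(\tilde x,\tilde y,\tilde z)$ be the snapshot in use at that step. Put $a_t^\pm=(\pm z_t-\beta y_t)_+$ and $a_t=a_t^++a_t^-$. The function $\phi_\sigma$ differs from its average over $\sigma$ only by $\sigma\epsilon xz$. Hence the SVRG update is
\begin{align}
x_{t+1}&=\big(1-h_t(\epsilon^2+\bar\mu)\big)x_t-h_t\epsilon\sigma_t(z_t-\tilde z),\label{eq:x}\\
y_{t+1}&=(1-h_t\bar\mu)y_t+h_t\beta a_t,\label{eq:y}\\
z_{t+1}&=z_t-h_t\big((1+\bar\mu)z_t+a_t^+-a_t^-\big)+h_t\epsilon\sigma_t(\tilde x-x_t).\label{eq:z}
\end{align}

\emph{Step 1: the snapshot becomes stale.} By~\eqref{eq:x}, $\EX x_t=\rho_tx_0$, where $\rho_t=\prod_{j<t}(1-h_j(\epsilon^2+\bar\mu))\in[0,1]$. For $t\le T_s$ we have $\rho_t\ge1-2\epsilon^2U_s/4=\frac34$. So the snapshot of epoch $s$ satisfies $\EX\tilde x=\tilde\rho x_0$ with $\tilde\rho\ge\frac34$.

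Let $J=\{t:T_s+M/2\le t<T_{s+1}\}$, which has $\lfloor M/2\rfloor$ elements. For $t\in J$, \eqref{eq:par} gives $\rho_t\le e^{-\epsilon^2hM/2}\le e^{-G/16}\le\frac14$. Thus
\begin{equation}\label{eq:stale}
\tilde\rho-\rho_t\ge\tfrac12\qquad\text{for }t\in J.
\end{equation}

\emph{Step 2: $z$ fluctuates.} Let $\ell=\lceil1/h\rceil$, so that $1\le h\ell\le\frac54$, and let $Z_t=\EX|z_t|$. Fix $b$ such that $b$ and $b+\ell$ lie in $J$. In this step, unmarked sums run over $b\le t<b+\ell$. Summing~\eqref{eq:z} gives
\begin{equation}\label{eq:window}
h\epsilon\sum\sigma_t(\tilde x-x_t)=z_{b+\ell}-z_b+h\sum\big((1+\bar\mu)z_t+a_t^+-a_t^-\big).
\end{equation}
With $r=1-h(\epsilon^2+\bar\mu)$, equation~\eqref{eq:x} gives
\begin{equation}\label{eq:split}
\tilde x-x_t=(\tilde x-r^{t-b}x_b)-h\epsilon\tilde z\sum_{j=b}^{t-1}r^{t-1-j}\sigma_j+h\epsilon\sum_{j=b}^{t-1}r^{t-1-j}\sigma_jz_j.
\end{equation}
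Multiply~\eqref{eq:window} by $\psi=\operatorname{sign}(\sum\sigma_t)$, with $\operatorname{sign}(0)=0$, and take expectations. The variables $\tilde x$, $\tilde z$ and $x_b$ are independent of the signs in the window. The three terms of~\eqref{eq:split} contribute to the left side as follows.
\begin{itemize}
\item By symmetry and~\eqref{eq:khin}, $\EX[\psi\sigma_t]\ge1/\sqrt{3\ell}$. Also $\EX[\tilde x-r^{t-b}x_b]=(\tilde\rho-\rho_t)x_0$. By~\eqref{eq:stale}, the first term contributes at least $\frac12h\epsilon\sqrt{\ell/3}\,|x_0|\ge\frac14\epsilon\sqrt h\,|x_0|$ in absolute value.
\item The product $\psi\sigma_t\sigma_j$ changes sign when all signs in the window are flipped. So the second term contributes zero.
\item The third term contributes at most $h^2\epsilon^2\ell\sum Z_t\le h\sum Z_t$ in absolute value.
\end{itemize}
Bounding the right side of~\eqref{eq:window} term by term, we obtain
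\[
\tfrac14\epsilon\sqrt h\,|x_0|\le Z_b+Z_{b+\ell}+h\sum(3Z_t+\EX a_t).
\]
There are $|J|-\ell$ choices of $b$, and $h(|J|-\ell)\ge hM/4$ by~\eqref{eq:par}. Each $t\in J$ occurs at most twice as an endpoint and lies in at most $\ell$ windows. Multiplying by $h$ and summing over $b$ therefore gives
\begin{equation}\label{eq:fluct}
\frac{hM}{16}\,\epsilon\sqrt h\,|x_0|\le h\sum_{t\in J}(6Z_t+2\EX a_t).
\end{equation}

\emph{Step 3: the fluctuations raise $y$.} Let $R=\beta\sum_{t<H}h_t\EX a_t\ge0$. By~\eqref{eq:y}, $\EX y_t\le|y_0|+R$. Since $a_t\ge|z_t|-\beta y_t$, we get $Z_t\le\EX a_t+\beta(|y_0|+R)$. So the right side of~\eqref{eq:fluct} is at most
\[
8R/\beta+3hM\beta(|y_0|+R)=\sqrt{hM}\,(11R+3|y_0|).
\]
Moreover $\epsilon h\sqrt M=\frac14\sqrt{G/2}\ge\frac18\sqrt\Gamma$. Hence
\begin{equation}\label{eq:R}
11R+3|y_0|\ge\sqrt\Gamma\,|x_0|/128.
\end{equation}
Finally, $h_t\bar\mu\le\frac18$ and $\sum_th_t\bar\mu=\mu P\le4$, so $\prod_t(1-h_t\bar\mu)\ge e^{-8}$. Then~\eqref{eq:y} gives $\EX y_H-y_0\ge e^{-8}R-|y_0|$, and Step 1 gives $\EX x_H-x_0\ge-|x_0|$. Adding these bounds and using~\eqref{eq:R} proves the lemma.
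\end{proof}

In the remaining proofs, $d_n^k$ also denotes the update that an inactive agent would have computed. These vectors are independent of the activation indicators of round $k$.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Put $c_0=c_1/6$ and $C_0=(12/c_1)^2$. Give $\lfloor N/2\rfloor$ agents the losses $\phi_{\pm1}(x,y,z)/4$, and give the others the losses $\phi_{\pm1}(y,x,z)/4$. Each group contains at least a third of the agents. Let $q=(1,1,0)$, and condition on $\theta^k=(x,y,z)$. Since $\EX\mathbf 1_n^k=p_n^k$, Lemma~\ref{lem:amp} applied to both groups gives
\begin{align*}
\EX[\langle q,\theta^{k+1}-\theta^k\rangle\mid\theta^k]
&=\frac{\alpha_k}N\sum_n\EX[\langle q,d_n^k\rangle\mid\theta^k]\\
&\ge\alpha_k\Big(\frac{c_1}3\sqrt\Gamma-2\Big)(|x|+|y|)\ge c_0\alpha_k\sqrt\Gamma\,\langle q,\theta^k\rangle.
\end{align*}
Hence $\langle q,\EX\theta^{k+1}\rangle\ge(1+c_0\alpha_k\sqrt\Gamma)\langle q,\EX\theta^k\rangle$. Since $\theta^0=q$, induction and the Cauchy--Schwarz inequality give~\eqref{eq:div}.
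\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
The gradient step is nonexpansive, and $v_t-\nabla F(w_t)$ has conditional mean zero. Therefore $\EX\|w_{t+1}-\hat w_{t+1}\|^2\le\EX\|w_t-\hat w_t\|^2+m_t$, and
\begin{equation}\label{eq:trackW}
\EX\|w_t-\hat w_t\|^2\le W\qquad\text{for all }t.
\end{equation}

Put $\zeta=\hat w_H$, $g=\nabla F(\zeta)$ and $r=\|w_0-\zeta\|$. By~\eqref{eq:gd}, $\|\hat w_t-\zeta\|\le r$ for all $t$. Gradient norms do not increase along $\hat w_t$, so~\eqref{eq:gd} also gives
\[
r^2\ge2\sum_t\eta_t[F(\hat w_{t+1})-F(\zeta)]\ge\sum_{t<j}\eta_t\eta_j\|g\|^2\ge\frac{P^2}4\|g\|^2.
\]
The last step uses $\sum_t\eta_t^2\le P/2\le P^2/2$. Thus $\|g\|\le2r/P\le2r$.

Let $b=\|g\|(r+\sqrt W)$. Then $\frac12\|g\|^2\le b$, and~\eqref{eq:trackW} gives $|\EX\langle g,w_t-\zeta\rangle|\le b$. So Lemma~\ref{lem:noise} applies with $F_{\rm low}=F(\zeta)-2b$. Smoothness gives $A_0\le\frac12r^2+3b$, and summing~\eqref{eq:dist} gives $\sum_t\eta_tA_t\le\frac12(r^2+W)+2Pb$. Since $Pb\le2r(r+\sqrt W)\le4r^2+W/2$, we obtain
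\[
\Sigma\le r^2+W/2+5Pb\le21r^2+3W.
\]
Hence $W\le840\Gamma r^2+0.3W$, that is, $W\le1200\Gamma r^2$. The theorem follows from~\eqref{eq:trackW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\EX_k$ denote expectation given $\theta^k$, and put $D_k=\|\theta^k-\theta^\star\|^2$. Independence of the indicators gives
\[
\EX_k\Big\|\frac1N\sum_n\frac{\mathbf 1_n^k}{p_n^k}d_n^k\Big\|^2\le\frac{1+\omega_k}N\sum_n\EX_k\|d_n^k\|^2.
\]
Expanding the server update, we obtain
\begin{equation}\label{eq:server}
\EX_kD_{k+1}\le D_k+\frac{\alpha_k}N\sum_n\EX_k\Big[\|\theta^k+d_n^k-\theta^\star\|^2-D_k-\big(1-\alpha_k(1+\omega_k)\big)\|d_n^k\|^2\Big].
\end{equation}
We apply Lemma~\ref{lem:prog} to each agent with $w_0=\theta^k$ and $\zeta=\theta^\star$.

(a) Drop the last term of~\eqref{eq:server}. By~\eqref{eq:prog} and the first bound in~\eqref{eq:Ilow},
\[
\EX_kD_{k+1}\le D_k-\tfrac12\alpha_k\big(f(\theta^k)-f^\star\big)+2\alpha_kP\Delta.
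\]
Summing over $k$ and using the convexity of $f$ proves (a).

(b) Now $1-\alpha_k(1+\omega_k)\ge\frac12$. By~\eqref{eq:prog} and the second bound in~\eqref{eq:Ilow},
\begin{equation}\label{eq:env}
\EX_kD_{k+1}\le D_k-\tfrac12\alpha_k\gamma\,\mathcal E(\theta^k)+2\alpha_k\gamma\Delta.
\end{equation}
Summing over $k$ and using the convexity of $\mathcal E$ proves (b).

(c) Let $\theta_n^\star$ minimize $f_n$. Strong convexity gives
\[
e_n(\theta)\ge\frac{\mu'}2\|\theta-\theta_n^\star\|^2\ge\frac{\mu'}4\|\theta-\theta^\star\|^2-\big(f_n(\theta^\star)-f_n^\star\big).
\]
So $\mathcal E(\theta^k)\ge\mu'D_k/4-\Delta$, and~\eqref{eq:env} becomes
\[
\EX D_{k+1}-\frac{20\Delta}{\mu'}\le\Big(1-\frac{\alpha_k\gamma\mu'}8\Big)\Big(\EX D_k-\frac{20\Delta}{\mu'}\Big).
\]
Iterating this inequality proves (c).
\end{proof}

\end{document}
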